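# Time and dissipation limits on selecting outcomes in locally driven Markov networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cell can use the time course of one signal to choose among several responses. We determine how far this strategy can go in a finite Markov network with a fixed initial distribution, when only $m$ edges have controllable rates. Let $\tau$ be the duration of driving, let $k$ bound the total rate from any controlled state into the rest of the network, and put $L=\ln(e+k\tau)$. We prove that only $O(mL)$ states can each be populated with a given fixed probability, whatever the network size, driving strength or dissipation. Selecting among $N$ states therefore takes a time exponential in $N/m$. If the outcomes are disjoint sets of states, dissipation helps: protocols producing entropy at most $S$ can select, with fixed probability, at most $O(m\sqrt{L[S+L\ln(e+S)]})$ outcomes. Explicit tree networks attain the first bound up to a constant factor. They attain the second up to a constant for $L\ln(e+L)\le S\le\sqrt{k\tau}$, and up to a factor $O(\sqrt{\ln(e+L)})$ for $1\le S\le\sqrt{k\tau}$.

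---

Biomolecules have many internal states and few points at which they can be regulated. A ligand may affect one binding step in a large network of conformations. Cells compensate in part by encoding instructions in time [1], and the dynamics of a single transcription factor can select among several expression programs [2]. How many control knobs can be replaced by timing, and at what price?

Ilker *et al.* [3] formulated this kind of control for Markov networks in which some edges have adjustable rates. They showed that following an arbitrary trajectory of distributions on $N$ states requires at least $N-1$ controllable edges. They also introduced local control of a subset of states, with at least one controllable edge per target. Their paper asks how controllability depends on the duration of driving, and whether local targets obey speed limits involving dissipation.

Those edge counts concern exact tracking at every instant. Often only the final outcome matters, and some error is acceptable. Counting parameters then gives no restriction, because one time-dependent rate has infinitely many degrees of freedom. Here we find the limits that replace the count. Each controllable edge can select only logarithmically many states in the available time, at any dissipation. For outcomes made of many states, the number can grow further, as the square root of the entropy produced.

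Several lines of work are related. When all rates of a strongly connected network are adjustable, any two positive distributions can be joined in arbitrarily short time [4]. Thermodynamic speed limits bound the cost of joining one pair of distributions [5,6], and restrictions on energy levels were studied in Ref. [7]. Trade-offs between the number of inputs and the control effort are known for linear networks [8,9], where effort means the squared input amplitude. Floyd *et al.* [10] bounded the classification ability of Markov networks with static inputs and steady-state outputs. Our bounds allow arbitrary time dependence and arbitrarily strong inputs, and require neither detailed balance nor spectral assumptions.

The closest thermodynamic precedents concern undriven relaxation. There the temporal Fisher information decreases [11] and is bounded by the entropy production divided by $2t^2$ [12], a relative of the thermodynamic uncertainty relation [13]. Our second proof builds on these ideas. Its main difficulty is that a controller can superpose many relaxing packets whose currents cancel, and can reinject probability that fails to reach a target.

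*Outline:* Sec. I sets up the problem. Sec. II states the two bounds and describes networks that attain them. Sec. III discusses biological networks, and Sec. IV lists open questions. Complete proofs are in Appendices A–C.

## I. General theory of driving through a few edges

### A. Setting up the selection problem

Consider a connected network of $N$ states obeying

$$\partial_t p(t)=\Omega(t)p(t),\qquad 0\le t\le\tau, \tag{1}$$

where $\Omega_{ij}$ is the rate from $j$ to $i$ and the columns of $\Omega$ sum to zero. There are $m\ge1$ controllable edges. A *protocol* assigns nonnegative bounded measurable functions of time to both rates on each of them. No common upper bound is imposed on these rates. Every other edge has constant rates, positive in both directions. The initial distribution is arbitrary, but the same for all protocols.

In units of $k_B$, the edge between $i$ and $j$ produces entropy at rate

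$$\sigma_{ij}=(\Omega_{ij}p_j-\Omega_{ji}p_i)\ln\frac{\Omega_{ij}p_j}{\Omega_{ji}p_i}\ge0. \tag{2}$$

Summing over edges and integrating over $[0,\tau]$ gives $S^{\rm tot}$.

A state, or a set of states, is *selectable with probability $q$* if some protocol gives it probability at least $q$ at time $\tau$. Different targets may use different protocols.

Throughout, $\|\cdot\|$ is the $\ell^1$ norm of a vector. The letters $c,C$ denote positive universal constants that may change from line to line.

### B. Passive regions

A *passive region* $H$ is a nonempty set of states touched by no controllable edge. Its *boundary* consists of the $b\ge1$ states outside $H$ that have a neighbor in $H$. Let $k$ bound the total rate from any one boundary state into $H$, and set

$$L=\ln(e+k\tau).$$

Rates inside $H$ may be arbitrarily fast. We write $S_H\le S^{\rm tot}$ for the entropy produced on edges with both ends in $H$.

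The largest passive region omits at most $2m$ states, so it has $b\le2m$. If the targets lie behind a bottleneck, a smaller region may have a much smaller boundary.

### C. Decomposition into packets

Let $A$ be the constant $H\times H$ block of $\Omega$. For a boundary state $a$, define $v_a=(\Omega_{ia})_{i\in H}$ and the *packet*

$$g_a(t)=e^{At}v_a\quad(t\ge0),\qquad g_a(t)=0\quad(t<0).$$

It describes probability that entered through $a$ a time $t$ ago and has stayed in $H$. We call $t$ its age. Since $e^{At}$ is substochastic, $\|g_a(t)\|\le k$, and both $\|g_a\|$ and $\|\dot g_a\|$ are nonincreasing for $t>0$.

Extend $p_a$ by zero outside $[0,\tau]$. Solving Eq. (1) on $H$ gives

$$p_H(t)=e^{At}p_H(0)+y(t),\qquad y=\sum_a p_a*g_a, \tag{3}$$

where $*$ is convolution in time. The function $y$ is continuous and nonnegative. It satisfies $\|y(t)\|\le1$ for all real $t$, since after $\tau$ it evolves by $e^{At}$. A protocol can affect $H$ only by choosing the weights of the different entry points and ages.

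## II. Limits on the number of selectable outcomes

### A. Individual states

**Theorem 1 (state selection bound).** *For $0<q\le1$, a passive region with $b$ boundary states contains at most*

$$Cq^{-6}\,bL \tag{4}$$

*states that are selectable with probability $q$.*

Apply this to the largest passive region and add the omitted states. If $n$ states anywhere in the network are selectable with probability $1/2$, then $n\le CmL$. Equivalently,

$$\tau\ge\frac{e^{cn/m}-e}{k}. \tag{5}$$

This speed limit holds at any dissipation. With $n=N$, it applies to any scheme that can approximately prepare every distribution.

The intuition is that a state can hold a large probability only if its residence time is comparable to the spread of arrival times, or longer. That residence time is random, so passing through the state enlarges the spread by a constant factor. Only about $L$ such enlargements fit between $1/k$ and $\tau$. The proof in Appendix A also accounts for branching, cycles and repeated injection.

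### B. Thermodynamic costs of selecting sets of states

A set of states can be crossed in many short steps, so its residence time can be nearly deterministic. Such precision requires dissipation.

**Theorem 2 (thermodynamic selection bound).** *Let $H$ be a passive region with $b$ boundary states. For any finite family of protocols, each with $S_H\le S$, the resulting distributions $p^{(\nu)}$ satisfy*

$$\sum_{i\in H}\max_\nu p_i^{(\nu)}(\tau)\le1+Cb\sqrt{L\,[S+L\ln(e+S)]}. \tag{6}$$

Suppose $n$ disjoint sets anywhere in the network are selectable with probability $q$, each by a protocol with $S^{\rm tot}\le S$. The sum in Eq. (6), extended to all states, is then at least $nq$. The omitted states contribute at most $2m$, so

$$nq\le Cm\sqrt{L\,[S+L\ln(e+S)]}. \tag{7}$$

Using $L\ln(e+S)\le S+L\ln(e+L)$, we obtain

$$S\ge\frac{c}{L}\left(\frac{nq}{m}\right)^2-L\ln(e+L). \tag{8}$$

Beyond a threshold, the required dissipation grows quadratically with the number of outcomes per edge. Longer driving weakens this bound only through the logarithm $L$. The bound specifies only the probabilities of the target sets, so it is a speed limit for local targets of the kind requested in Ref. [3].

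The sum of maximal probabilities is known in information theory as the Shtarkov sum [14]. Taken over all states, its logarithm bounds the mutual information between the choice of protocol and the final state.

### C. Networks that attain the bounds

**Theorem 3 (attainability).** *For every $0<\varepsilon<1$ there is $c_\varepsilon>0$ such that the following hold for all $m\ge1$ and $k,\tau>0$. In each part the network is a tree with $m$ controllable edges, the total uncontrolled exit rate of each state is at most $k$, and the initial distribution is a positive equilibrium.*

*(a) There is such a network with $N\ge c_\varepsilon mL$ states in which every distribution $\rho$ can be prepared with $\|p(\tau)-\rho\|\le\varepsilon$ and $S^{\rm tot}\le\varepsilon$.*

*(b) If $1\le S\le\sqrt{k\tau}$, there is such a network with at least $c_\varepsilon m\sqrt{L(S+L)}$ disjoint sets, each selectable with probability $1-\varepsilon$ and $S^{\rm tot}\le S$.*

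Both networks consist of $m$ chains attached to a hub. In (a) each chain is a sequence of progressively slower traps, and the duration of injection selects the trap. In (b) a pulse moves downhill at decreasing speed, and its release time selects its final position.

By Theorems 1 and 3(a), at fixed accuracy the largest network that $m$ edges can steer to every final distribution has $\Theta(mL)$ states. For large networks, the requirement of $N-1$ edges for exact tracking thus becomes one of order $N/\ln(e+k\tau)$ for approximate preparation.

By Theorems 2 and 3(b), at fixed success probability below one, the largest number of selectable sets over all networks is

$$\Theta\!\left(m\sqrt{S\ln(e+k\tau)}\right)\qquad\text{for } L\ln(e+L)\le S\le\sqrt{k\tau}. \tag{9}$$

For the smaller budgets in Theorem 3(b), the upper and lower bounds differ by a factor $O(\sqrt{\ln(e+L)})$. They agree in order again when $S$ is bounded.

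## III. Driving in biological networks

In the chaperone model of Ref. [3], chaperone and ATP concentrations act on two edges involving three states. Suppose the rest of the folding landscape is replaced by an arbitrarily detailed network with constant rates. Then $b\le3$ however many conformations are added. Theorem 1 allows only $O(\ln(e+k\tau))$ of them to be populated with probability $1/2$, over all possible concentration protocols.

Similarly, consider a receptor or promoter that reads a signal through one binding edge and then passes through a network of modification states. Its functional outputs will usually be sets of states. In the regime of Eq. (9), the entropy needed for an optimally designed molecule to distinguish $n$ temporal instructions is of order $n^2/L$.

These are scaling statements, since the constants have not been optimized. Also, $m$ counts edges rather than chemical species. A ligand that binds in many states, or a rate constant in a copy-number model, can control many edges at once. Theorems 1 and 2 then still apply to any passive region behind a small boundary.

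## IV. Concluding remarks

Timing can replace control knobs only at a steep price. Increasing the number of selectable states per edge requires exponentially more time. For sets of states, dissipation can be spent instead, at a cost that eventually grows quadratically.

Three questions remain open. We do not know whether the factor $\ln(e+S)$ in Theorem 2 is necessary. We have not determined the best dependence on $q$ in Theorem 1. Finally, Theorem 3 concerns designed networks, and it would be useful to know how closely natural ones approach the bounds.

## Appendix A: Proof of the state selection bound

We separate $y$ into dyadic time scales, as in Littlewood–Paley theory. Each scale is controlled through the decay of characteristic functions of independent sums, as in Esseen's approach to anticoncentration [15].

### 1. Averaging over one time scale

For $\theta>0$ define

$$E_\theta f(t)=\frac1\theta\int_0^\infty e^{-t'/\theta}f(t+t')\,dt',\qquad P_\theta=(1-\theta A)^{-1},\qquad \gamma_a=\theta P_\theta v_a.$$

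Restarting Eq. (3) at time $t$ and averaging gives

$$E_\theta y=P_\theta y+\sum_a(E_\theta p_a)\gamma_a. \tag{A1}$$

All terms are nonnegative and $\|E_\theta y\|\le1$. Hence

$$E_\theta p_a\le\beta_a:=\min(1,1/\|\gamma_a\|).$$

The vector $z_\theta=\sum_a\beta_a\gamma_a$ does not depend on the protocol. Since $\|\gamma_a\|\le k\theta$,

$$\|z_\theta\|=\sum_a\beta_a\|\gamma_a\|\le b\min(1,k\theta). \tag{A2}$$

The entry $(P_\theta)_{ij}$ is a normalized discounted occupation time of $i$ starting from $j$. The strong Markov property at the first visit to $i$ gives $(P_\theta)_{ij}\le(P_\theta)_{ii}$. Thus Eq. (A1) implies $E_\theta y_i\le(P_\theta)_{ii}+z_{\theta,i}$.

Fix a real Schwartz function $\chi$ whose Fourier transform is $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_\theta(t)=\chi(t/\theta)/\theta$ and $\psi_\theta=\chi_\theta-\chi_{2\theta}$. Then $\hat\psi_\theta$ is supported in $1/2\le\theta|\omega|\le2$, and $\psi_\theta=\chi_{\theta/2}*\psi_\theta$.

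For $f\ge0$ we have $\int_t^{t+\theta}f\le e\theta E_\theta f(t)$. The rapid decay of $\chi$ therefore gives $|\chi_\theta*f|\le C_0\sup E_\theta f$, with a universal $C_0\ge1$. Consequently

$$|\chi_\theta*y_i|\le C_0[(P_\theta)_{ii}+z_{\theta,i}],\qquad |\chi_{\theta/2}*p_a|\le2C_0\beta_a. \tag{A3}$$

### 2. Loss of timing at slow states

**Lemma 1.** *For $0<\alpha\le1$, let $U_\theta=\{i\in H:(P_\theta)_{ii}\ge\alpha\}$. Then*

$$\sum_{i\in U_\theta}\|\psi_\theta*g_{a,i}\|_{L^1(\mathbb R)}\le C\alpha^{-9/2}\|\gamma_a\|.$$

*Proof.* Rescale time so that $\theta=1$, and use linearity to take $\|v_a\|=1$. Start the chain from $v_a$ and send it to a cemetery state when it leaves $H$. Let $Y_0$ be its initial state. Let $Y_n$ be its state at the $n$th point $T_n$ of an independent unit-rate Poisson process. Then

$$g_{a,i}(t)\,dt=\mathbb E\sum_{n\ge1}\mathbf 1_{\{Y_n=i\}}\,\mathbb P(T_n\in dt\mid Y). \tag{A4}$$

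Conditional on the whole sequence $Y$, the increments of $T_n$ are independent. Call step $n$ a *repeat* if $Y_{n-1}=Y_n=i\in U_1$. The duration of a repeat has conditional density

$$K(t)=\frac{e^{-t}(e^{At})_{ii}}{(P_1)_{ii}}\le\frac{e^{-t}}{\alpha}.$$

In particular $|\hat K'|\le1/\alpha$.

For $1/2\le|\omega|\le2$, write $|\hat K(\omega)|=\int K(t)\cos(\omega t-\phi)\,dt$ with a suitable phase $\phi$. The times at which $\omega t-\phi$ is within $\delta$ of $2\pi\mathbb Z$ have $K$-mass at most $C\delta/\alpha$. Taking $\delta$ to be a small multiple of $\alpha$ makes this mass at most $1/2$. Hence $|\hat K(\omega)|\le1-c\alpha^2$ on the support of $\hat\psi_1$.

The Carlson–Beurling inequality states that $\|f\|_{L^1}^2\le C\|\hat f\|_{L^2}\|\hat f'\|_{L^2}$. For any $r$ densities of the above kind, it gives

$$\|\psi_1*K_1*\cdots*K_r\|_{L^1}\le\epsilon_r:=C(1+r/\alpha)^{1/2}e^{-c\alpha^2r}.$$

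Convolving with further probability measures cannot increase this norm. Moreover, $\sum_{r\ge0}\epsilon_r\le C\alpha^{-7/2}$.

Let $N_r$ count the indices $n\ge1$ for which $Y_n\in U_1$ and exactly $r$ of the first $n$ steps are repeats. Given $Y_0,\dots,Y_n$, each such index is followed by a repeat with probability at least $\alpha$. At most one of them can be followed by a repeat, and there are none unless $Y_1\in H$. Therefore

$$\alpha\,\mathbb EN_r\le\mathbb P(Y_1\in H)=\|\gamma_a\|.$$

By Eq. (A4), the sum in the lemma is at most $\sum_r\epsilon_r\mathbb EN_r$. ∎

### 3. Counting selectable states

Below, $\sup$ is taken over protocols, separately for each state. Write

$$\psi_\theta*y_i=\sum_a(\chi_{\theta/2}*p_a)*(\psi_\theta*g_{a,i}).$$

Lemma 1 and Eqs. (A2)–(A3) give

$$\sum_{i\in U_\theta}\sup|(\psi_\theta*y_i)(\tau)|\le C\alpha^{-9/2}b\min(1,k\theta). \tag{A5}$$

At the largest scale $\theta=\tau$, we have $\tau^{-1}\int_0^\tau p_a\le e\beta_a$. Since $p_a$ is supported in $[0,\tau]$, it follows that

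$$|(\chi_\tau*p_a)(\tau-t)|\le C\beta_a(1+t/\tau)^{-2}\qquad(t\ge0).$$

Monotonicity of $\|g_a\|$ gives

$$\int_0^\infty(1+t/\tau)^{-2}\|g_a\|\,dt\le2\int_0^\tau\|g_a\|\,dt\le2e\|\gamma_a\|.$$

Combining these estimates,

$$\sum_{i\in H}\sup|(\chi_\tau*y_i)(\tau)|\le Cb. \tag{A6}$$

Set $\theta_j=2^{-j}\tau$ for $j\ge0$, and $\alpha=q/(8C_0)$. Note that $\sum_j\min(1,k\theta_j)\le CL$. Discard every state $i$ satisfying at least one of the following:

- $(e^{A\tau}p_H(0))_i\ge q/4$;
- $\sup|(\chi_\tau*y_i)(\tau)|\ge q/4$;
- $z_{\theta_j,i}\ge\alpha$ for some $j$.

By normalization and Eqs. (A2) and (A6), at most $CbL/q$ states are discarded.

Take a remaining selectable state $i$ and a protocol selecting it. The numbers $x_j=(\chi_{\theta_j}*y_i)(\tau)$ satisfy $x_0<q/4$ and converge to $y_i(\tau)>3q/4$. Let $j_0$ be the last index with $x_{j_0}<q/4$. For every $j>j_0$, Eq. (A3) forces $i\in U_{\theta_j}$. Since $x_j-x_{j-1}=(\psi_{\theta_j}*y_i)(\tau)$,

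$$\frac q2\le\sum_{j:\,i\in U_{\theta_j}}\sup|(\psi_{\theta_j}*y_i)(\tau)|.$$

Summing over $i$ and using Eq. (A5) bounds the number of remaining selectable states by $Cq^{-11/2}bL$. This proves Theorem 1. ∎

## Appendix B: Proof of the thermodynamic selection bound

Fix a boundary state $a$, and write $g=g_a$, $s(t)=\|g(t)\|$ and $V(t)=\|\dot g(t)\|$. We restrict to the connected components of $H$ adjacent to $a$. There $g(t)$ is strictly positive for $t>0$. By Eq. (3), it suffices to prove

$$\Gamma:=\sum_i\max_\nu\int_0^\tau p_a^{(\nu)}(\tau-t)g_i(t)\,dt\le C\sqrt{L[S+L\ln(e+S)]}. \tag{B1}$$

Define the continuous function

$$M(t)=\max_\nu\int_t^{2t}p_a^{(\nu)}(\tau-t')\,dt'\le\tau.$$

The main estimate says that a packet must evolve slowly if some protocol in the family makes substantial use of it.

**Lemma 2.** *If $0<4t_0\le T\le\tau$ and $M(T)>0$, then*

$$\int_{4t_0}^T\frac{tV(t)^2}{s(t_0)^2}\,dt\le C\left[\ln\frac T{t_0}+\frac{1+S}{s(t_0)M(T)}\right]. \tag{B2}$$

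We prove this in the next three subsections. In them, $s_0=s(t_0)$, $M=M(T)$, and $t_0\le t_1<T$.

### 1. Comparing a packet with a reference distribution

We use a form of the general relative entropy inequality [16]. Let $\kappa_j$ be the rate of leaving $H$ from $j$. Suppose $\dot x=Ax$, $R>0$ and $\dot R\ge AR$, and put $f_i=x_i/R_i$. For smooth convex $\varphi$ with $\varphi(0)=\varphi'(0)=0$,

$$
\begin{aligned}
-\frac d{dt}\sum_iR_i\varphi(f_i)\ge{}&\sum_{i\ne j}\Omega_{ij}R_j\big[\varphi(f_j)-\varphi(f_i)-\varphi'(f_i)(f_j-f_i)\big]\\
&+\sum_j\kappa_jR_j\varphi(f_j).
\end{aligned}\tag{B3}
$$

Indeed, differentiation shows that the left side minus the right side equals $\sum_i(\dot R-AR)_i[f_i\varphi'(f_i)-\varphi(f_i)]\ge0$.

Let $r(t)>0$ satisfy $\dot r\ge Ar$ and $\|r\|\le1$ on $[t_1,T]$. Define a regularized Fisher information $I$ by

$$G=g+s_0r,\qquad u_i=\dot g_i/G_i,\qquad I=\sum_iG_iu_i^2.$$

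Cauchy–Schwarz gives $V^2\le2s_0I$. On each edge put

$$J_{ij}=\Omega_{ij}g_j-\Omega_{ji}g_i,\qquad \Theta_{ij}=\Omega_{ij}G_j+\Omega_{ji}G_i.$$

Equation (B3), with $x=\dot g$, $R=G$ and $\varphi(f)=f^2$, yields

$$-\dot I\ge\sum_{\rm edges}\Theta_{ij}(u_i-u_j)^2+\sum_j\kappa_jG_ju_j^2.$$

On the other hand,

$$I=\sum_iu_i(Ag)_i=\sum_{\rm edges}J_{ij}(u_i-u_j)-\sum_j\kappa_jg_ju_j.$$

By Cauchy–Schwarz, $I^2\le-Q\dot I$, where

$$Q=\sum_{\rm edges}\frac{J_{ij}^2}{\Theta_{ij}}+\sum_j\kappa_jg_j.$$

Another application of Cauchy–Schwarz, followed by integration by parts on $[t_1,T]$, gives

$$\left(\int(t-t_1)I\right)^2\le\int Q\int(t-t_1)^2(-\dot I)\le2\int Q\int(t-t_1)I.$$

Therefore

$$\int_{t_1}^T(t-t_1)V^2\,dt\le4s_0\int_{t_1}^TQ\,dt. \tag{B4}$$

The second sum in $Q$ equals $-\dot s$, so it integrates to at most $s_0$. For the first, let $h_i=g_i/r_i$. Label the ends of an edge so that $F_+=\Omega_{ij}r_j\ge F_-=\Omega_{ji}r_i$. Then

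$$J_{ij}=F_-(h_j-h_i)+(F_+-F_-)h_j.$$

The quantity $\Theta_{ij}$ is at least $F_-(h_i+h_j+2s_0)$ and at least $F_+h_j$. Also $(F_+-F_-)^2/F_+\le\sigma_{ij}[r]$, where $\sigma_{ij}[r]$ is Eq. (2) evaluated at $r$. Thus

$$\frac{J_{ij}^2}{\Theta_{ij}}\le\frac{2F_-(h_j-h_i)^2}{h_i+h_j+2s_0}+2(h_i+h_j)\sigma_{ij}[r]. \tag{B5}$$

Apply Eq. (B3) with $x=g$, $R=r$ and

$$\varphi(h)=(h+s_0)\ln(1+h/s_0)-h.$$

Here $\varphi''=1/(h+s_0)$ and $0\le\varphi\le h\ln(1+h/s_0)$. It follows that the first term in Eq. (B5), summed over edges and integrated, is at most $2D$, where

$$D=\sum_ig_i(t_1)\ln\left(1+\frac{g_i(t_1)}{s_0r_i(t_1)}\right).$$

We conclude that

$$\int_{t_1}^TQ\,dt\le s_0+2D+2\int_{t_1}^T\sum_{\rm edges}(h_i+h_j)\sigma_{ij}[r]\,dt. \tag{B6}$$

### 2. Averaging over entry times

Choose a protocol attaining $M(T)$. Define the probability measure

$$\mu(dt')=p_a(t')\,dt'/M\quad\text{on }[\tau-2T,\tau-T].$$

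For $\mu$-almost every $t'$, the function $r(t)=p(t'+t)$, restricted to our components, is a valid reference. We average Eq. (B6) over $\mu$.

Equation (3) gives $\int p_a(t')g_i(t''-t')\,dt'\le p_i(t'')$. Substituting $t''=t'+t$, we find

$$\int\mu(dt')\int_{t_1}^T\frac{g_i(t)}{p_i(t'+t)}\sigma_{ij}(t'+t)\,dt\le\frac1M\int_0^\tau\sigma_{ij}(t'')\,dt''.$$

The last term in Eq. (B6) therefore averages to at most $4S/M$.

To estimate $D$, let $\delta_i>0$ be the largest number not exceeding $T$ such that $g_i\ge g_i(t_1)/2$ on $[t_1,t_1+\delta_i]$. Equation (3) gives

$$p_i(t'+t_1)\ge\tfrac12g_i(t_1)M\,\mu([t'-\delta_i,t']). \tag{B7}$$

Divide $[\tau-2T,\tau-T]$ into at most $2T/\delta_i$ cells of length at most $\delta_i$. Within a cell, $\mu([t'-\delta_i,t'])$ is at least the mass of that cell to the left of $t'$. Hence

$$\int\frac{\mu(dt')}{\sqrt{\mu([t'-\delta_i,t'])}}\le2\sum_{\rm cells}\sqrt{\mu({\rm cell})}\le2\sqrt{2T/\delta_i}. \tag{B8}$$

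If $\delta_i<\delta\le T$, then $g_i$ loses half its value within time $\delta$. Since $V$ is nonincreasing, $\sum_{i:\delta_i<\delta}g_i(t_1)\le2\delta V(t_1)$. Integrating this tail bound gives

$$\sum_ig_i(t_1)\sqrt{T/\delta_i}\le s_0+\int_1^\infty\frac{2TV(t_1)}{x^2}\,dx=s_0+2TV(t_1). \tag{B9}$$

Use $\ln(1+x)\le2\ln(1+\sqrt x)$ in $D$. Then apply Jensen's inequality with the weights $\mu(dt')g_i(t_1)/s_0$, whose total is at most one. Equations (B7)–(B9) give

$$\int D\,d\mu\le2s_0\ln\left(1+\frac{4[1+2TV(t_1)/s_0]}{\sqrt{s_0M}}\right).$$

Substituting into Eqs. (B4) and (B6),

$$\int_{t_1}^T(t-t_1)\frac{V^2}{s_0^2}\,dt\le C\left[1+\frac{1+S}{s_0M}+\ln\left(1+\frac{TV(t_1)}{s_0}\right)\right]. \tag{B10}$$

### 3. Removing the initial speed

Let $\Lambda\ge1$ be the bracket in Eq. (B2), and define the finite number

$$X=\max_{0\le x\le1}x^2t_0V((1+x)t_0)/s_0.$$

For $0<x\le1$, take $t_1=(1+x/2)t_0$ in Eq. (B10). By monotonicity of $V$, its left side is at least $x^2t_0^2V((1+x)t_0)^2/(8s_0^2)$. On its right side, $V(t_1)/s_0\le4X/(x^2t_0)$.

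Multiply by $8x^2$ and maximize over $x$. Since $x^2\ln(1/x)$ is bounded,

$$X^2\le C[\Lambda+\ln(1+X)].$$

Thus $X\le C\sqrt\Lambda$, and in particular $\ln(1+TV(2t_0)/s_0)\le C\Lambda$. Now use Eq. (B10) with $t_1=2t_0$. Since $t\le2(t-2t_0)$ for $t\ge4t_0$, Lemma 2 follows. ∎

### 4. Summing over ages

For a protocol attaining $M(t)$, integrate $\|y\|\le1$ over $[\tau-2t,\tau-3t/4]$. This gives $M(t)\int_0^{t/4}s\le5t/4$, and hence

$$w(t):=M(t)s(t/4)\le5. \tag{B11}$$

Set $\ell=\lceil\log_2(1+k\tau)\rceil\le CL$ and $t_*=2^{-\ell}\tau$. Ages below $t_*$ contribute at most $kt_*\le1$ to $\Gamma$.

Split $[t_*,\tau]$ into $\ell$ intervals $[T,2T]$. On each, integrate by parts, using $\int_t^{2T}p_a(\tau-t')\,dt'\le M(t)$. For every protocol in the family,

$$\int_T^{2T}p_a(\tau-t)g_i(t)\,dt\le M(T)g_i(T)+\int_T^{2T}M(t)|\dot g_i(t)|\,dt.$$

The right side does not depend on the protocol. Summing over states and intervals gives

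$$\Gamma\le1+5\ell+\int_{t_*}^\tau M(t)V(t)\,dt. \tag{B12}$$

For $0<\eta\le5$, define

$$\mathcal E_\eta=\{t\in[t_*,\tau]:w(t)\ge\eta\},\qquad Z(\eta)=\int_{\mathcal E_\eta}\frac{tV(t)^2}{s(t/4)^2}\,dt.$$

Writing $w$ as an integral of its level sets and applying Cauchy–Schwarz gives

$$\int_{t_*}^\tau MV\,dt\le C\sqrt L\int_0^5\sqrt{Z(\eta)}\,d\eta. \tag{B13}$$

Fix $\eta$ for which the compact set $\mathcal E_\eta$ is nonempty. We cover it by intervals $[t_j^-,t_j^+]$. Start with $t_1^-=\min\mathcal E_\eta$ and define successively

$$s_j=s(t_j^-/4),\qquad t_j^+=\max\{t\in\mathcal E_\eta:s(t/4)\ge s_j/2\},$$

$$t_{j+1}^-=\inf\{t\in\mathcal E_\eta:t>t_j^+\},$$

stopping when the last set is empty. By continuity, $s_{j+1}\le s_j/2$. Also $\eta/\tau\le s_j\le k$. The number $n_\eta$ of intervals is therefore at most $C[L+\ln(5/\eta)]$.

We estimate each interval using a protocol associated with a later one. Put $d=\lceil\log_2(1+S)\rceil$ and $j'=\min(j+d,n_\eta)$. Since $t_{j'}^+\in\mathcal E_\eta$,

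$$s_jM(t_{j'}^+)\ge\eta s_j/s_{j'}\ge\eta\,2^{j'-j}.$$

Apply Lemma 2 with $t_0=t_j^-/4$ and $T=t_{j'}^+$. On the $j$th interval $s(t/4)\ge s_j/2$, so

$$Z(\eta)\le C\sum_{j=1}^{n_\eta}\left[\ln\frac{4t_{j'}^+}{t_j^-}+\frac{1+S}{\eta}\,2^{j-j'}\right].$$

The interiors of the intervals $[t_j^-,t_{j'}^+]$ overlap at most $d+1$ times. The logarithms thus sum to at most $C[n_\eta+(d+1)L]$. Moreover, $\sum_j2^{j-j'}\le2+n_\eta2^{-d}$. By the choice of $d$,

$$Z(\eta)\le\frac C\eta\left[S+L\ln(e+S)+\ln\frac5\eta\right].$$

The square root of this bound is integrable at zero. Equations (B12)–(B13) now give Eq. (B1), proving Theorem 2. ∎

## Appendix C: Details of the attaining networks

### 1. Realizing prescribed currents

Attach $m$ identical chains to a hub. The controllable edges join the hub to the first state, labeled $0$, of each chain.

We first construct ideal trajectories that start entirely at the hub. Each feeds one chain with a bounded current $J(t)\ge0$ of total mass one. Let $\pi_l$ be the detailed-balance weights of that chain, with $\pi_0=1$, and put $f_l=p_l/\pi_l$. Differentiating $\sum_lp_l(\ln f_l-1)$ shows that the chain produces entropy

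$$S_{\rm chain}=1+\int J\ln f_0\,dt-\sum_lp_l(\tau)\ln f_l(\tau). \tag{C1}$$

Convex combinations of these trajectories, and of the trajectory that stays at the hub, obey the same linear equations with averaged currents. By convexity of Eq. (2), they produce at most the average entropy.

To realize any such trajectory with finite rates, fix a positive distribution $\bar\pi$ with zero current on every uncontrolled edge. Replace $p$ by $p'=(1-\eta)p+\eta\bar\pi$ and $J$ by $J'=(1-\eta)J$. This changes the final distribution by at most $2\eta$ and does not increase the entropy produced in the chains.

On each controllable edge, choose the rate $(F+J')/p'_{\rm hub}$ away from the hub and the rate $F/p'_0$ toward it. These bounded rates carry current $J'$. They produce entropy at rate

$$J'\ln(1+J'/F)\le J'^2/F,$$

which vanishes as the constant $F$ grows. This is the fast-rate limit observed in Ref. [3]. The common initial distribution $p'(0)$ is positive, and it is an equilibrium for these rates with $J'=0$.

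It therefore suffices to prove Theorem 3 for ideal trajectories, with strict inequalities for the error and the entropy.

### 2. Chains of traps

Fix a large $R\ge2$, depending only on $\varepsilon$. Choose the rates

$$l\to l+1:\ \tfrac k2R^{-4l},\qquad l+1\to l:\ \tfrac k2R^{-4l-2}.$$

Then $\pi_l=R^{2l}$. Put $t_i=(2/k)R^{4i-1}$, and keep the states $i\ge0$ with $t_i\le\tau$. If there are none, use chains consisting of the single state $0$, which can be filled directly. In either case each chain has at least $c_\varepsilon L$ states.

To select state $i$, inject the constant current $J=1/t_i$ during the last $t_i$ units of time. Measure $t$ from the start of injection. Each $p_l(t)$ is the time integral of a nonnegative impulse response, so it is nondecreasing. Every edge current is therefore at most $J$:

$$\tfrac k2R^{-2l}(f_l-f_{l+1})\le J.$$

Summing these inequalities and using $p_i\le Jt$ gives

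$$f_l(t)\le\frac{Jt+2/R}{\pi_i}\qquad(l\le i). \tag{C2}$$

At the final time, Eq. (C2) gives $p_{i-d}\le2R^{-2d}\le R^{-d}$ for $d\ge1$. The probability $p_{i+d}$ is at most $t_i$ times the rate from $i+d-1$ to $i+d$. Thus $p_{i+d}\le R^{3-4d}\le R^{-d}$, and so $p_i\ge1-2/(R-1)$.

Equations (C1)–(C2) also give

$$S_{\rm chain}\le1+\int_0^1\ln(x+2/R)\,dx-\sum_lp_l\ln p_l+2\ln R\sum_l(l-i)p_l.$$

The first two terms cancel as $R\to\infty$. The last two tend to zero by the geometric bounds on $p_{i\pm d}$, uniformly in $i$ and in the chain length.

For large $R$, every point mass can therefore be prepared with error and entropy below $\varepsilon$. Taking the convex combination with weights $\rho_i$ proves part (a).

### 3. Biased chains

Fix a large integer $K$, depending only on $\varepsilon$. If $S<K^2L$, part (b) follows from part (a), with single states as targets. Otherwise set

$$W=\lfloor S/L\rfloor\ge K^2,\qquad n_0=\lfloor WL/4\rfloor,\qquad r_l=\tfrac k3e^{-l/W}.$$

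In this case $k\tau\ge S^2\ge K^4$, so both $k\tau$ and $L$ are large when $K$ is large.

Use states $0,\dots,n_0$. From $l$, let the forward rate be $2r_l$ and the backward rate be $r_l$, omitting jumps beyond the ends.

Start a particle at $0$, and let $T_l$ be its first arrival time at $l$. The increments $\xi_l=T_{l+1}-T_l$ are independent. Each includes a holding time at $l$, so $\mathbb E\xi_l\ge1/(3r_l)$.

During this increment all exit rates are at least $2r_l$. Its number of jumps is stochastically dominated by the number needed to advance one site in a walk with forward probability $2/3$. That number has a finite second moment, so $\mathbb E\xi_l^2\le C/r_l^2$. Summing geometric series gives

$$\mathbb ET_l\le CW/r_l,\qquad \operatorname{Var}T_l\le CW/r_l^2. \tag{C3}$$

Let $d=\lceil K\sqrt W\rceil\le W$. For each odd multiple $l$ of $d$ with $l+d\le n_0$, take the target set $\{x:|x-l|<d\}$. These sets are disjoint. Their number per chain is

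$$\lfloor n_0/(2d)\rfloor\ge c\sqrt{LS}/K.$$

Choose $t=(\mathbb ET_l+\mathbb ET_{l+d})/2$. The two means differ by at least $d/(3r_l)$, and $r_{l+d}\ge r_l/e$. Equation (C3) and Chebyshev's inequality give

$$\mathbb P(T_l\le t<T_{l+d})\ge1-C/K^2.$$

After reaching $l$, the particle hits $l-d$ before $l+d$ with probability at most $2^{-d}$. It therefore lies in the target at time $t$ with probability at least $1-C/K^2-2^{-K}$. This exceeds $1-\varepsilon/2$ for large $K$.

Since $W\le\sqrt{k\tau}$, Eq. (C3) also gives $t\le CWe^{L/4}/k\le\tau/2$ for large $K$. Inject unit mass in a sufficiently short pulse beginning at time $\tau-t$. By continuity, the final target probability exceeds $1-\varepsilon$.

Finally, $f_0\le1$ and $\pi_{l+1}/\pi_l=2e^{1/W}\le e^2$. Equation (C1) gives

$$S_{\rm chain}\le1+\ln(n_0+1)+2n_0\le1+\tfrac34S<S.$$

Since $S\ge L$ in this case, the $m$ chains provide at least $c_\varepsilon m\sqrt{L(S+L)}$ targets. This proves part (b). ∎
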